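\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{pf}{\par\textit{Proof:} }{\hfill$\blacksquare$\par\smallskip}
\def\bp{\mathbf{p}}
\def\eps{\varepsilon}

\title{\LARGE \bf
Matched disturbance rejection with measurement errors: a sharp threshold for a family of underactuated mechanical systems
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In this paper, we ask whether global rejection of constant matched disturbances in energy-shaping controlled systems can tolerate small measurement errors. We answer the question for spring-loaded ball and beam systems with acceleration input and beam inertia $\exp((1+r^2)^{\alpha/2})$, where $r$ is the ball position and $0<\alpha\le1$. With exact measurements, known integral action rejects every constant disturbance globally. With bounded worst-case errors on positions and velocities, the exponent $1/2$ is critical. For $\alpha>1/2$, no causal controller keeps all trajectories bounded, however small the errors and the disturbance. For $\alpha\le1/2$, a controller that knows the model and a bound on the disturbance achieves global regulation to any prescribed accuracy, provided the errors are small enough. If the disturbance may drift, however slowly, boundedness cannot be guaranteed for any of these systems, nor for the usual quadratic inertia.
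\end{abstract}

\section{Introduction}

Energy shaping stabilises a mechanical system by turning it into a port-Hamiltonian (pH) system whose energy is least at the target \cite{Ortega2002}. A constant error in the actuator spoils this property, and the usual remedy is integral action. For underactuated systems, such a design was given in \cite{Donaire2017} for constant shaped mass and input matrices. Ferguson, Donaire, Ortega and Middleton \cite{Ferguson2017} then allowed all the matrices to depend on the configuration. Their result is global whenever the shaped potential is radially unbounded and the passive output is detectable.

Later work treats wider classes of plants, uncertain damping and disturbances with their own dynamics \cite{FergusonNew,Ferguson2018,Ferguson2020,Harandi2026}. These global results, like that of \cite{Ferguson2017}, are stated for exact measurements. One might expect that a better controller could tolerate small sensor errors in the same generality. After all, the undisturbed plant is already stable, and the controller only has to learn a constant.

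In this paper, we show that this improvement is impossible, and we locate the point at which it fails in a family of systems with two degrees of freedom. The inertia of the actuated joint grows like $\exp(|r|^\alpha)$, $0<\alpha\le1$, in the unactuated coordinate $r$. Positions and velocities are measured with bounded additive errors.
\begin{itemize}
\item For $\alpha>1/2$, an arbitrarily small constant disturbance and arbitrarily small errors defeat every causal controller, even one that knows the model and the initial state (Proposition \ref{lower}).
\item For $\alpha\le1/2$, global practical regulation is possible, given the model and a bound on the disturbance (Proposition \ref{upper} and Corollary \ref{main}).
\item If the disturbance may drift slowly, every causal controller fails throughout the family, and also for quadratic inertia (Proposition \ref{drift}).
\end{itemize}

The exponent has a simple informal explanation. A ball launched with speed $v_0$ against a bounded restoring force travels a distance of order $v_0^2$. To keep the centrifugal force small there, the controller needs of the order of $v_0^{2\alpha}$ digits of the disturbance. It learns them by watching the ball accelerate, and each digit costs a gain in speed comparable to the sensor error. This cost exceeds $v_0$ when $\alpha>1/2$.

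\noindent{\bf Notation.} For vectors, $|\cdot|$ is the maximum norm. Subscripts on $V$ denote partial derivatives. The letter $C$ denotes positive constants that may change from line to line. These constants, and those implied by $O(\cdot)$, depend only on $\alpha$.

\section{Problem Formulation}

The systems studied in \cite{Ferguson2017} have the form
\begin{equation}\label{ph}
\begin{split}
\dot q&=M^{-1}\bp,\\
\dot\bp&=-\mathbf M_dM^{-1}\nabla_q\mathbf H_d+\mathbf J_2\nabla_\bp\mathbf H_d\\
&\qquad+G(u-d-K_py),\\
y&=G^\top\nabla_\bp\mathbf H_d,\qquad
\mathbf H_d=\tfrac12\bp^\top\mathbf M_d^{-1}\bp+V_d(q).
\end{split}
\end{equation}
Here $M(q)>0$, $\mathbf M_d(q)>0$, $K_p(q)\ge0$, $\mathbf J_2(q,\bp)$ is skew-symmetric and $G(q)$ has full rank. We write $x=(q,\bp)$, place the minimum of $V_d$ at the origin, and take $u$ and $d$ to be scalar.

A \emph{reading} is a locally bounded Borel function $\hat x$ from $[0,\infty)$ to the state space. A \emph{controller} is any map from readings to locally integrable inputs such that, for each $t$, the input on $[0,t)$ depends only on the reading on $[0,t)$. No continuity, finite dimension or input bound is required. By causality, a controller also acts on readings defined only on $[0,T)$.

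A \emph{$\nu$-trajectory} is a solution of \eqref{ph} on an interval $[0,T)$, $T\le\infty$, whose input is the response of the controller to a reading with
\begin{equation}
|\hat x(t)-x(t)|\le\nu,\qquad 0\le t<T.
\end{equation}
We consider two objectives.
\begin{itemize}
\item[O.1.] \emph{Boundedness.} For some $\delta,\nu>0$ and some controller, every $\nu$-trajectory with constant $|d|\le\delta$ is bounded.
\item[O.2.] \emph{Global practical regulation.} For all $\delta,\rho>0$, there are $\nu>0$ and a controller such that every $\nu$-trajectory with constant $|d|\le\delta$ is bounded and, if $T=\infty$, satisfies $\limsup_{t\to\infty}|x(t)|\le\rho$.
\end{itemize}

\section{Previous Work}\label{prev}

Put $p_1=(G^\top G)^{-1}G^\top\bp$ and define $f$ by $\dot p_1=f(x)-K_py+u-d$. With one input and unit gains, the integral action of \cite{Ferguson2017} is
\begin{equation}\label{ia}
u=(K_p-2)y-(p_1-\zeta),\qquad \dot\zeta=f(x)-y.
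\end{equation}
With $e=p_1-\zeta+d$, the function $\mathbf H_d+e^2/2$ has derivative $-y^2-(y+e)^2$. Suppose that $V_d$ is radially unbounded and that $x=0$ is the only solution with $u=d$ and $y\equiv0$. Then $(x,\zeta)=(0,d)$ is globally asymptotically stable \cite[Proposition 2 and Corollary 1]{Ferguson2017}.

Two robustness properties follow easily in this setting. The first is semiglobal. In the coordinates $(x,\zeta-d)$, the closed-loop does not depend on $d$, and it has a smooth proper strict Lyapunov function by the converse Lyapunov theorem. Evaluating \eqref{ia} at $\hat x$ perturbs the vector field by a term that tends to zero with $\nu$, uniformly on compact sets. This gives the following property.
\begin{itemize}
\item[S.] For each compact set of initial values $(x,\zeta-d)$ and each $\rho>0$, there is $\nu>0$ such that the $\nu$-trajectories under \eqref{ia} are bounded and, if $T=\infty$, satisfy $\limsup|x|\le\rho$.
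\end{itemize}

The second concerns constant $M$, $\mathbf M_d$ and $G$. With $u=0$, the function $\mathbf H_d+dG^\top\mathbf M_d^{-1}Mq$ is then nonincreasing. If $V_d$ grows at least linearly, this function is radially unbounded for small $d$, so O.1 holds without any feedback. Our examples keep $M$ and $G$ constant and have such a potential. They use the freedom, gained in \cite{Ferguson2017}, to let $\mathbf M_d$ vary.

The closest negative result is that of Freeman \cite{Freeman1995}, who gave a globally stabilisable plant that continuous memoryless feedback cannot make globally robust to small sensor errors. On the positive side, such robustness is achievable for strict feedback systems \cite{FK1996}, and semiglobally and practically for every stabilisable system \cite{Sontag1999}. In our setting sensor errors alone are harmless, since $u=d$ is globally stabilising and uses no sensor. The obstruction comes from having to learn $d$, and it applies to controllers with arbitrary memory.

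Critical growth exponents are known for output feedback with unmeasured states \cite{Mazenc1994} and for discrete-time adaptive control \cite{Guo1997}. Building the uncertainty step by step against a given causal law is also an established method; see \cite{Xie2000} and, for a recent argument with two branches, \cite{Zapf2026}. The centrifugal term of the ball and beam is a well-known source of difficulty \cite{Hauser1992,Barbu1997}. We use these ideas below.

\section{Limits of Disturbance Rejection for Underactuated Mechanical Systems}

In this section we introduce the family of plants and prove the lower bound. We then construct a controller for the remaining exponents and analyse the closed-loop.

\subsection{A family of beams}

Let $x=(r,\theta,v,\omega)$ and consider
\begin{equation}\label{beam}
\begin{aligned}
\dot r&=v,&\dot v&=\tfrac12\mu'(r)\omega^2-V_r,\\
\dot\theta&=\omega,&\dot\omega&=-(1+\ell(r)v)\omega-V_\theta/\mu(r)+u-d,
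\end{aligned}
\end{equation}
where $\ell=\mu'/\mu$ and
\begin{equation}
\begin{split}
V&=2\sqrt{1+r^2}+2\sqrt{1+\theta^2}+r\sin\theta,\\
\mu&=\begin{cases}\exp\big((1+r^2)^{\alpha/2}\big),&0<\alpha\le1,\\ 1+r^2,&\alpha=0.\end{cases}
\end{split}
\end{equation}
These are the Euler--Lagrange equations for $\frac12(v^2+\mu\omega^2)-V$, with the torque $\mu(u-d-\omega)$ acting on $\theta$. The potential consists of gravity and two saturating springs.

Direct differentiation gives, for $r\ge1$,
\begin{equation}\label{mu}
\begin{gathered}
\frac1{Cr}\le\ell\le\min\{1,2r^{\alpha-1}\},\qquad |\ell'|\le\frac\ell r,\\
\mu\ge\max\{1,r^2/C\},\qquad \mu'\ge r/C.
\end{gathered}
\end{equation}
Moreover $|V_r|\le3$, $|V_{r\theta}|\le1$, $V_{rr}=2(1+r^2)^{-3/2}$ and $|V_\theta|,|V_{\theta\theta}|\le2+|r|$. We also have
\begin{equation}\label{pot}
\begin{gathered}
|V_\theta|/\mu\le C\mu^{-1/2}\le C(\mu')^{-1/2}\quad(r\ge1),\\
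V_r\ge3/4\quad(r\ge2).
\end{gathered}
\end{equation}

\begin{lemma}\label{class}
The system \eqref{beam} has the form \eqref{ph} with constant $M$ and $G$. With exact measurements, \eqref{ia} makes $(0,d)$ globally asymptotically stable for every constant $d$.
\end{lemma}

\begin{pf}
Take $M=I$, $\mathbf M_d=\operatorname{diag}(1,1/\mu)$, $G=(0,1)^\top$, $K_p=1/\mu$, $V_d=V$ and
\[
\mathbf J_2=\ell\omega\begin{bmatrix}0&1\\-1&0\end{bmatrix}.
\]
Substitution gives \eqref{beam}, with $y=\mu\omega$. The potential is radially unbounded.

At a critical point of $V$, the equation $V_r=0$ gives $|r|\le\min\{1,|\theta|\}/\sqrt3$, while $V_\theta=0$ gives $|r|\ge\sqrt2\min\{1,|\theta|\}$. So the origin is the only critical point, and it is the strict minimum.

If $u=d$ and $y\equiv0$, then $\theta$ is constant and $2\theta/\sqrt{1+\theta^2}+r\cos\theta=0$. This forces $\cos\theta\ne0$, so $r$ is constant and $V_r=0$. Hence $x=0$, and the result recalled in Section \ref{prev} applies.
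\end{pf}

\subsection{Lower bound}

Define the centrifugal impulse
\[
\Pi(t)=\int_0^t\tfrac12\mu'(r)\omega^2\,ds.
\]
For every input, $\Pi$ is nondecreasing while $r\ge1$, and
\begin{equation}\label{push}
|\dot v-\dot\Pi|\le3.
\end{equation}
The first lemma says that one input can keep $\Pi$ moderate only for a narrow range of disturbances.

\begin{lemma}\label{narrow}
Let $k\ge2$ and $3\le R\le k^2$. Consider two solutions of \eqref{beam} with the same input and constant disturbances $d_1,d_2$. Suppose that, on a common time interval of length $1/k$, both satisfy $R-2\le r\le R$ and $|v|\le k$, and $\Pi$ increases by at most $k$. Then
\[
|d_1-d_2|\le Ck^3\mu(R)^{-1/2}.
\]
\end{lemma}

\begin{pf}
By \eqref{mu}, $\mu\ge e^{-2}\mu(R)$ and $\mu'\ge\mu(R)/(Ck^2)$ on the interval. Thus $\int\omega^2\le Ck^3/\mu(R)$, and so $\int|\omega|\le Ck\mu(R)^{-1/2}$.

Let $\phi$ be the symmetric tent function on the interval with integral one, so that $\phi\le2k$ and $|\dot\phi|\le4k^2$. Multiply the equation for $\dot\omega$ by $\phi$, integrate by parts and use \eqref{pot}. This gives
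\[
\Big|d_i-\int\phi u\Big|\le Ck^2\!\int|\omega|+\frac{C}{\sqrt{\mu(R)}}\le\frac{Ck^3}{\sqrt{\mu(R)}}.
\]
The integral $\int\phi u$ is the same for both solutions.
\end{pf}

Next, fix the initial state and the input signal, and let a subscript $d$ denote differentiation with respect to the constant disturbance. These derivatives exist for every integrable input, as is seen by using $\omega-\int_0^tu$ as a coordinate. Put
\[
S=|r_d|+|\theta_d|+|v_d|+\sqrt{\mu(r)}\,|\omega_d|+|\Pi_d|.
\]

\begin{lemma}\label{sens}
There is $B>0$, depending only on $\alpha$, with the following property. Let $k\ge2$ and $0<\bar v\le k$. Suppose that $1\le r\le k^2$ and $\bar v/12\le v\le\bar v$ on $[t',t'']$, and that $\Pi+t$ increases there by at most one. Then
\[
S(t'')\le k^B\max\big\{S(t'),\sqrt{\mu(r(t''))}\big\}.
\]
\end{lemma}

\begin{pf}
See the Appendix.
\end{pf}

\begin{proposition}\label{lower}
Let $1/2<\alpha\le1$ and $\nu,\delta>0$. There is $v^\star$ such that the following holds for every $v_0\ge v^\star$ and every controller. For some constant $d\in[0,\delta]$, the system \eqref{beam} has an unbounded $\nu$-trajectory with $x(0)=(1,0,v_0,0)$.
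\end{proposition}

\begin{pf}
Put $\eps=\min\{\nu,1\}/8$ and fix $\beta\in(1,2\alpha)$. Define $\lambda_k$ and $R_k>0$ by
\[
\lambda_k=\exp(-k^\beta),\qquad \mu(R_k)=(\lambda_k\lambda_{k+1})^{-1}.
\]
Then $R_k$ increases to infinity, and $R_k=o(k^2)$ because $\beta<2\alpha$. Because $\beta>1$, we have $k^{Bk}\lambda_k\to0$, and $\lambda_{k+1}/\lambda_k$ decays faster than every power of $k$. Let $k_0=\lfloor v_0/\eps\rfloor$. We take $v^\star$ so large that the inequalities drawn below from these limits hold for all $k\ge k_0$. This choice does not depend on the controller.

We construct increasing times $t_k$, nested closed intervals $I_k$ of length $\lambda_k$, and a reading on $[0,t_k)$. The reading fixes the input. We call each $d\in I_k$, with its solution under this input, a \emph{candidate}. The following will hold for all candidates.
\begin{itemize}
\item[(a)] The solution exists on $[0,t_k]$ and is within $8\eps$ of the reading on $[0,t_k)$. Any two candidate states differ by at most $7\eps$ on $[0,t_k]$, and by at most $\eps$ at $t_k$.
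\item[(b)] $\eps(k-k_0)/2\le\Pi(t_k)+t_k\le\eps(k-k_0)$.
\item[(c)] $t/4\le v(t)\le3\eps k$ on $[0,t_k]$, and $r(t_k)<R_k$.
\item[(d)] $S(t_k)\le\min\{\sqrt{\mu(R_k)},\,k^{B(k-1)}\sqrt{\mu(r(t_k))}\}$.
\end{itemize}
They hold for $t_{k_0}=0$ and $I_{k_0}=[0,\lambda_{k_0}]\subset[0,\delta]$.

In stage $k$, fix one candidate $d^\circ$ and let the reading \emph{follow} it. By this we mean that the reading is set equal to its state, is held constant, and is refreshed whenever that state has moved by $\eps$. Causality determines the input from each refresh to the next. The stage ends at the first time $t_{k+1}$ at which $\Pi+t$ has increased by $\eps$ for some candidate.

\emph{Speed.} By (c), $t_k^2/8\le r(t_k)<R_k$, so $t_k+\eps\le\eps k/16$. As long as $r\ge1$, the stage has lasted at most $\eps$, and \eqref{push} and (b) give
\begin{equation}\label{speed}
\begin{split}
v&\ge v_0+(\Pi+t)-4t\ge\eps k/4\ge t/4,\\
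v&\le v_0+3(\Pi+t)\le3\eps k.
\end{split}
\end{equation}
Hence $r$ increases, and \eqref{speed} holds throughout the stage. The equation for $\omega$ is then linear with a bounded coefficient and bounded forcing apart from $u$. So no candidate escapes while the input is integrable.

By \eqref{push}, each $v$ changes by at most $3\eps$ in the stage. Two candidates therefore differ by at most $7\eps$ in $v$, and by at most $\eps+7\eps^2\le2\eps$ in $r$.

\emph{Position.} Suppose that some candidate reaches $r=R_k$ during the stage, and let $t$ be the first such time. Since $v\le k$ and $R_k\ge3$, we have $t>1/k$. On $[t-1/k,t]$, all candidates satisfy the hypotheses of Lemma \ref{narrow} with $R=R_k$. For the endpoints of $I_k$, the lemma gives
\[
\lambda_k\le Ck^3\sqrt{\lambda_k\lambda_{k+1}},
\]
which is false for $k\ge k_0$. So $r<R_k$ throughout the stage.

\emph{Measurement error.} Lemma \ref{sens} now applies with $\bar v=3\eps k$. Together with (d), it gives
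\begin{equation}\label{Sbound}
S(t)\le\min\big\{k^B\sqrt{\mu(R_k)},\,k^{Bk}\sqrt{\mu(r(t))}\big\}
\end{equation}
during the stage. The second bound implies $|\omega_d|\le k^{Bk}$. Two candidates thus differ by at most $k^{Bk}\lambda_k\le\eps$ in $\omega$, and by at most $2\eps$ in $\theta$. The reading is therefore within $8\eps\le\nu$ of every candidate.

\emph{Refresh times.} Suppose that the refresh times accumulate at some $T$ within the stage. If the state of $d^\circ$ were bounded on $[0,T)$, the reading would be bounded and the input would be integrable on $[0,T]$. The state would then have a limit at $T$, which rules out infinitely many refreshes. So $d^\circ$ already gives an unbounded $\nu$-trajectory, and we are done. We may therefore assume that the stage is completed.

\emph{Selection.} Choose $I_{k+1}\subset I_k$ to contain a candidate that ends the stage. By the first bound in \eqref{Sbound}, each of $x(t_{k+1})$, $\Pi(t_{k+1})$ and $\Pi(t_k)$ varies over $I_{k+1}$ by at most
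\[
k^B\sqrt{\mu(R_k)}\,\lambda_{k+1}=k^B\sqrt{\lambda_{k+1}/\lambda_k}\le\eps/4.
\]
For every remaining candidate, $\Pi+t$ has thus increased by between $\eps/2$ and $\eps$. This proves (a) and (b) for $k+1$, and (c) was shown above. Property (d) follows from \eqref{Sbound}, because $\mu(R_{k+1})/\mu(R_k)=\lambda_k/\lambda_{k+2}\ge k^{2B}$.

Finally, let $d$ be the common point of the intervals $I_k$. Its solution is a $\nu$-trajectory on $[0,\sup_kt_k)$, and $v\to\infty$ by \eqref{speed}.
\end{pf}

\begin{remark}
A dynamic feedback whose own state can escape under a bounded reading is not a controller in our sense. The construction still applies until such an escape occurs. So either the plant state is unbounded, or the feedback ceases to be defined along a $\nu$-trajectory.
\end{remark}

\subsection{Control law}

We now let $\alpha\le1/2$ and $|d|\le\delta$. When the ball is far out, the controller keeps the beam turning slowly in a known direction. The acceleration of the ball then measures $\omega$ much more finely than the sensor does.

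Let $\sigma>0$ be small, depending only on $\alpha$, and assume that the errors are at most $\nu_0=\sigma^3$. The plant is invariant under $(x,u,d)\mapsto-(x,u,d)$, so we describe the action at large $|r|$ only for $r>0$.

The controller stores a sign $\kappa$, an intended centrifugal force $F>0$ and an estimate $\hat d$. From the reading at a sampling instant, it computes
\begin{equation}\label{scales}
\begin{gathered}
\Omega=\sqrt{2F/\mu'(\hat r)},\qquad \tau=\sigma^2/F,\\
\Phi=\tfrac1{10}+\sigma\ell(\hat r)|\hat v|+24\max\{0,-1-\hat v\}.
\end{gathered}
\end{equation}
The normalised errors at that instant, which it does not know, are
\[
a=\kappa\omega/\Omega-1,\qquad b=\kappa(\hat d-d)\tau/\Omega.
\]
For $i=1,2$, put $Q_i(a,b)=\int_{i-1}^i(1+a+bs)^2ds$. The Jacobian of $Q=(Q_1,Q_2)$ at the origin has rows $(2,1)$ and $(2,3)$. We can thus fix $\eta\in(0,1/50]$ such that $Q$ is bi-Lipschitz on $[-\eta,\eta]^2$.

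A \emph{step} lasts $3\tau$. Time is counted from its start, and hats without arguments refer to the reading at the start. On $[0,2\tau)$, apply $u=\hat d$. Then form
\[
\hat Q_i=\sigma^{-2}\big[\hat v(i\tau)-\hat v((i-1)\tau)+\tau V_r(\hat r,\hat\theta)\big],
\]
and let $(\hat a,\hat b)$ minimise $|Q-\hat Q|$ over $[-\eta,\eta]^2$. Set
\begin{equation}\label{update}
\begin{gathered}
F^+=\max\{F/2,\Phi\},\qquad \hat d^+=\hat d-\kappa\hat b\,\Omega/\tau,\\
U=\sqrt{F^+/F}-1-\hat a-3\hat b.
\end{gathered}
\end{equation}
On $[2\tau,3\tau)$, apply $u=\hat d+\kappa U\Omega/\tau$. At the end, replace $F,\hat d$ by $F^+,\hat d^+$. A superscript $+$ also marks the other quantities evaluated at that time.

\begin{lemma}\label{step}
Suppose that a step starts with $\hat r\ge3$ and
\begin{equation}\label{lock}
F\ge\Phi/2,\qquad |a|\le\eta,\qquad |b|\le\eta.
\end{equation}
If $\sigma$ is small enough, then \eqref{lock} holds again at its end, and $\Phi^+/\Phi=1+O(\sigma)$. Throughout the step,
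\begin{equation}\label{during}
\begin{gathered}
v=\hat v+O(\sigma^2),\qquad r/\hat r=1+O(\sigma),\\
\kappa\omega\ge\Omega/2,\qquad F/3\le\tfrac12\mu'\omega^2\le3F.
\end{gathered}
\end{equation}
\end{lemma}

\begin{pf}
By \eqref{lock}, $\tau\le20\sigma^2$, $\tau\ell(\hat r)|\hat v|\le2\sigma$ and $1/2\le F^+/F\le2$. Put $s=t/\tau$ and $W=\kappa\omega/\Omega$. We first work on the initial part of the step where $|W|\le2$ and $|v-\hat v|\le1$.

There $\ell(\hat r)|r-\hat r|=O(\sigma)$. By \eqref{mu}, each of $r,\ell,\mu,\mu'$ equals its value at $\hat r$ times $1+O(\sigma)$. Also $\Omega\tau=O(\sigma^2)$, so $\theta-\hat\theta=O(\sigma^2)$ and $V_r=V_r(\hat r,\hat\theta)+O(\sigma)$. Finally $|V_\theta|/\mu\le C\Omega$, by \eqref{pot} and $F\ge1/20$. The dynamics become
\begin{equation}\label{scaled}
\begin{split}
dW/ds&=b+U\mathbf 1_{[2,3]}(s)+O(\sigma),\\
dv/ds&=\sigma^2W^2-\tau V_r(\hat r,\hat\theta)+O(\sigma^3).
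\end{split}
\end{equation}

Up to $s=2$, we get $W=1+a+bs+O(\sigma)$ and $v-\hat v=O(\sigma^2)$, so the provisional bounds persist. The errors in $\hat v$ are at most $\sigma^3$, and therefore $\hat Q=Q(a,b)+O(\sigma)$. It follows that $(\hat a,\hat b)=(a,b)+O(\sigma)$.

On $[2,3]$, the function $W$ is then within $O(\sigma)$ of the linear interpolation from $1+a+2b$ to $\sqrt{F^+/F}$. Hence $0.7\le W\le1.42$ throughout. The provisional bounds hold on the whole step, and \eqref{during} follows.

Since $\Omega^+/\Omega=\sqrt{F^+/F}+O(\sigma)$, we have $a^+=O(\sigma)$. Likewise $b^+=(b-\hat b)\Omega\tau^+/(\Omega^+\tau)=O(\sigma)$. The formula for $\Phi$ and \eqref{during} give $\Phi^+/\Phi=1+O(\sigma)$, so $F^+\ge\Phi\ge\Phi^+/2$.
\end{pf}

The controller uses one more operation. A \emph{reset to $\bar\omega$} applies $u=(\bar\omega-\hat\omega)/h$ for a time $h\le1$. We choose $h$ so small that $r,\theta,v$ change by at most $\nu_0$, and $\omega$ stays within $2\nu_0$ of the linear interpolation from $\hat\omega$ to $\bar\omega$. The drift of \eqref{beam} is bounded on compact sets of $(r,v,\omega)$, uniformly in $\theta$ and in $|d|\le\delta$. So $h$ can be taken to be a positive continuous function of $(\hat r,\hat v,\hat\omega,\bar\omega)$.

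The complete law repeats the following instruction. Take a reading, and put $\kappa=-1$ if $\hat\theta\ge0$ and $\kappa=1$ otherwise.
\begin{itemize}
\item If $|\hat r|<4$, perform a reset to $\kappa$.
\item If $\hat r\ge4$, perform an \emph{excursion}. Put $\hat d=0$, choose a large $F$, and perform a reset to $\kappa\Omega$. Then perform steps, with $\kappa$ fixed, until a step ends with a reading $\hat r\le3$.
\item If $\hat r\le-4$, perform the mirror image of an excursion.
\end{itemize}
The initial $F$ is a continuous function of $(\hat r,\hat v)$, so large that \eqref{lock} holds after the reset. This is possible because $\Omega\to\infty$ and $\delta\tau/\Omega\to0$ as $F\to\infty$, while the reset changes $\hat r$ and $\hat v$ by at most $3\nu_0$. Lemma \ref{step} then applies to every step.

For any reading, $h$ and $\tau$ are bounded below on bounded time intervals. The law therefore defines a controller, and its output is piecewise constant.

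\subsection{Stability}

\begin{proposition}\label{upper}
Let $0\le\alpha\le1/2$. There is $\nu_0>0$, depending only on $\alpha$, such that for every $\delta>0$ the controller above has the following property. Every $\nu_0$-trajectory of \eqref{beam} with constant $|d|\le\delta$ is bounded. If $T=\infty$, then $\limsup|x|\le L$, where $L$ is independent of the trajectory.
\end{proposition}

\begin{pf}
\emph{Inner phases.} An inner phase is a maximal sequence of resets outside the excursions. In such a phase $|r|\le5$. After its first reset, $|\omega|\le2$ and so $|\dot v|\le C$. From then on, $v^2$ changes by at most a constant $C_1^2$ on any interval where $v$ keeps its sign. Here $C_1$ depends only on $\alpha$.

It follows that $|v|$ never exceeds its initial value by more than $C_1+1$, and that $|v|\le C_1$ once $v$ has vanished after the first reset. If the phase never ends, then $\liminf|v|=0$, and so $\limsup|v|\le C_1$.

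An inner phase between two excursions carries $|r|$ from at most $3+2\nu_0$, after its first reset, to at least $4-\nu_0$. If the ball is moving inward at the end, it has turned during the phase. Hence every excursion except the first starts with outward velocity at least $-C_1$.

\emph{Excursions.} By \eqref{during}, $r\ge2$ in an excursion. While $F>2\Phi$, each step halves $F$. Since $\Phi\ge1/10$, this transient lasts at most $30\sigma^2$, and its number of steps is bounded in terms of the initial $F$. Afterwards $F\le2\Phi$ persists, because $F^+=\Phi\le2\Phi^+$.

After the transient, the centrifugal force is at most $6\Phi$. Using \eqref{pot}, \eqref{scales} and \eqref{during}, we obtain
\begin{equation}\label{decel}
\dot v\le-\tfrac18+7\sigma\ell(r)|v|\qquad\text{whenever }v\ge-\tfrac12.
\end{equation}
Count time from the end of the transient, where $(r,v)=(r_1,v_1)$. Because $\alpha\le1/2$, we have $\ell\le2/\sqrt r$. As long as $v\ge0$, integration of \eqref{decel} gives
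\[
v\le v_1+28\sigma\sqrt r-t/8.
\]
In particular $\frac{d}{dt}\sqrt r\le15\sigma$ whenever $\sqrt r\ge v_1/(2\sigma)$. Thus $\sqrt r\le A+15\sigma t$ with $A=\max\{\sqrt{r_1},v_1/(2\sigma)\}$, and
\[
v\le v_1+28\sigma A-\big(\tfrac18-420\sigma^2\big)t.
\]
For small $\sigma$, the outward motion ends in finite time. By \eqref{decel}, $v$ then falls to $-1/2$ and stays at or below that value, so the excursion ends.

In any step, $v\le-3$ implies $\Phi\ge24$. The centrifugal force is then at least $\Phi/6\ge4$, so $\dot v>0$. This bounds $v$ from below. Altogether, the duration of an excursion and the values of $r,v,F,\omega$ during it are bounded, uniformly over initial $(r,v,\omega)$ in any compact set.

Suppose that an excursion starts with $v\ge-C_1$. Then $v\ge-C_1-3$ throughout, and for small $\sigma$ we have $r>7/2$ during the transient. The ball must therefore move inward after the transient, and by \eqref{decel} it does not turn outward again. So the excursion ends with $|v|\le C_1+3$.

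\emph{Bounds on $r,v,\omega$.} By the two preceding parts, all excursions from the third onward start in a fixed compact set of values $(r,v,\omega)$. Hence $(r,v,\omega)$ is bounded, with an ultimate bound independent of the trajectory. This includes the case of a last inner phase that never ends. The time between the starts of consecutive resets is also bounded, and ultimately uniformly so.

\emph{Bound on $\theta$.} Consider a time interval on which $\theta>1$. Every reset that begins in it has $\kappa=-1$. From the end of the first such reset, $\omega\le-\Omega/2$ in all steps. The later resets occur at $|r|\le5$, so they join values of $\omega$ below $-1/C$ and, for small $\sigma$, keep $\omega$ below $-1/(2C)$. Since $r$ is bounded and $F\ge1/20$, $\theta$ decreases at a rate bounded away from zero.

So $\theta$ cannot stay above $1$ forever, and on each visit it can increase only until that first reset ends. This increase is bounded, and ultimately uniformly so. The case $\theta<-1$ is symmetric.
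\end{pf}

\begin{corollary}\label{main}
For the system \eqref{beam} with $0\le\alpha\le1$, the following are equivalent: O.1 holds; O.2 holds; $\alpha\le1/2$.
\end{corollary}

\begin{pf}
Clearly O.2 implies O.1, and O.1 implies $\alpha\le1/2$ by Proposition \ref{lower}.

Let $\alpha\le1/2$, and let $\delta,\rho>0$ be given. Run the controller of Proposition \ref{upper} until a reset or step begins with $|\hat x|\le L+2$. Then switch permanently to \eqref{ia}, evaluated at $\hat x$ and started from $\zeta=0$. For $\nu\le\nu_0$, the switch occurs on every trajectory with $T=\infty$. At the switch, $(x,\zeta-d)$ lies in a fixed compact set. Lemma \ref{class} and property S give O.2 for small enough $\nu$.
\end{pf}

\section{Ball and Beam Example}

For $\alpha=0$, the first row of \eqref{beam} is the usual ball equation $\ddot r=r\dot\theta^2-\sin\theta$ with an added spring. By Corollary \ref{main}, global practical regulation is possible under constant disturbances and small sensor errors. We now show that constancy cannot be weakened to slow variation. The proof covers the whole family.

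\begin{proposition}\label{drift}
Let $0\le\alpha\le1$, $\nu,\delta>0$ and $N\in\mathbb N$. There is $r^\star$ such that the following holds for every $r_0\ge r^\star$ and every controller. For some smooth $d(t)$ with $d(t)\to0$ and $\sup_t|d^{(i)}(t)|\le\delta$ for $0\le i\le N$, the system \eqref{beam} has an unbounded $\nu$-trajectory with $x(0)=(r_0,0,0,0)$.
\end{proposition}

\begin{pf}
Put $\eps=\min\{\nu,1\}/8$ and divide time into windows of length $\eps/6$. Fix a nonzero smooth $\phi\ge0$ with compact support in $(0,\eps/6)$. The reading always follows one solution, as in Proposition \ref{lower}. If refresh times accumulate, that solution is unbounded, and we finish by setting $d=0$ in all later windows. Assume that this does not happen.

Consider a window starting at $t_j$, with $r(t_j)\ge r_0-1$ and $v(t_j)\ge0$. If $v(t_j)>2$, put $d=0$ in this window. Otherwise let $\gamma=\mu'(r(t_j))^{-1/4}$, and consider the two candidates
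\[
d^0(t)=0,\qquad d^1(t)=\gamma\phi(t-t_j).
\]
The reading follows the first until $\Pi$ has increased by $\eps$ for one of them. We retain that candidate and follow it for the rest of the window.

Before this event, \eqref{push} gives $|v-v(t_j)|\le2\eps$ and $|r-r(t_j)|\le1$ for both candidates. By \eqref{mu} and \eqref{pot}, both satisfy $\|\omega\|_{L^2}\le C\gamma^2$ and $|V_\theta|/\mu\le C\gamma^2$. Subtracting their equations gives
\begin{equation}\label{gap}
\omega^0(t)-\omega^1(t)=\gamma\int_0^{t-t_j}\phi\,ds+O(\gamma^2).
\end{equation}
For large $r^\star$, the number $\gamma$ is as small as we wish. The two states then differ by at most $4\eps$, so the reading is within $\nu$ of both. Moreover, the event occurs within the window. Otherwise \eqref{gap} would have $L^2$ norm at least a fixed positive multiple of $\gamma$, contrary to the bound $C\gamma^2$.

By \eqref{push}, $v$ gains at least $\eps/2$ over each window that starts with $v\le2$. Within any window, it falls by at most $\eps/2$. Hence $v\ge0$ after the first window, the conditions at $t_j$ persist, and eventually $v\ge1$. So $r\to\infty$, $\gamma\to0$ and $d(t)\to0$. The bounds on the derivatives of $d$ hold for large $r^\star$.
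\end{pf}

\section{Conclusions}

Under the hypotheses of \cite{Ferguson2017} alone, global rejection of constant matched disturbances cannot be made robust to small additive errors in $(q,\bp)$ by any causal controller. For the beams \eqref{beam}, robustness is achievable exactly when $\alpha\le1/2$, and it is lost for every $\alpha\in[0,1]$ if the disturbance may drift.

The threshold has been proved for this family and for worst-case errors in positions and velocities. The lower bounds do not cover an additional sensor for the passive output $\mu\omega$. The controller for $\alpha\le1/2$ uses the model and a bound on the disturbance, and its input amplitude and sampling rate are not bounded uniformly in the initial state.

\appendix

\textit{Proof of Lemma \ref{sens}:}
Put $z=\sqrt\mu\,\omega$ and $\xi=\sqrt\mu\,\omega_d$, so that $\dot\Pi=\ell z^2/2$. The input enters \eqref{beam} with a constant coefficient, so it is absent from the variational equations
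\begin{equation*}
\begin{split}
\dot r_d&=v_d,\qquad \dot\theta_d=\xi/\sqrt\mu,\\
\dot\Pi_d&=\ell z\xi+\tfrac12(\ell^2+\ell')z^2r_d,\\
\dot v_d&=\dot\Pi_d-V_{rr}r_d-V_{r\theta}\theta_d,\\
\dot\xi&=-(1+\tfrac12\ell v)\xi-z(\ell'vr_d+\ell v_d)-\sqrt\mu\\
&\qquad-\mu^{-1/2}\big[(V_{r\theta}-\ell V_\theta)r_d+V_{\theta\theta}\theta_d\big].
\end{split}
\end{equation*}
The weight $w=1+\bar v/r$ is nonincreasing in time. By \eqref{mu},
\[
\ell|z|\le1+\dot\Pi,\qquad |\ell^2+\ell'|\le2\ell,\qquad |\ell'|v\le\ell w.
\]
The coefficients in the last line of the equation for $\dot\xi$ are bounded by $C$, and the first term of that equation can only decrease $|\xi|$. Hence
\[
\mathcal N=w|r_d|+|\theta_d|+|v_d|+|\xi|+|\Pi_d|
\]
satisfies, almost everywhere,
\[
\dot{\mathcal N}\le C(w+\dot\Pi)\mathcal N+\sqrt{\mu(r)}.
\]
Since $\bar v\le12v$ and $1\le r\le k^2$,
\[
\int_{t'}^{t''}(w+\dot\Pi)\,dt\le1+12\int_{t'}^{t''}\frac vr\,dt\le1+24\log k.
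\]
Moreover, $\mu(r)$ is increasing in time and $t''-t'\le1$. Gronwall's inequality therefore gives
\[
\mathcal N(t'')\le k^C\big(\mathcal N(t')+\sqrt{\mu(r(t''))}\big).
\]
The claim follows from $S\le\mathcal N\le(1+k)S$ and $k\ge2$.
\hfill$\blacksquare$

\end{document}
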